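# Learning Arbitrary Energy-Based Models at the Optimal Rate with One MCMC Sample per Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, MCMC-AnchorMedian, that learns a distribution using an arbitrary class of unnormalized models and one MCMC sample per observation. For $N$ models and $T$ observations, its squared Hellinger risk is within a constant factor of the best approximation error plus $(\log N)/T$. This is the optimal rate even when all normalizing constants are known. The energies need not be convex, smooth or bounded. For a deep model with $l$ parameters, $\tilde{\mathcal O}(l/\varepsilon)$ samples therefore give a global guarantee, whereas existing nonconvex analyses give only stationarity. The algorithm samples from a soft median of the candidate energies, after shifting each to vanish at a fresh data point. We prove that its number of sampler calls is optimal, that methods sampling only from models in the class can need $2^{\Omega(l)}$ calls, and that likelihood accuracy costs an additional factor proportional to the range of the energies.

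## 1 Introduction

The subject of this paper is the problem

$$\text{find an energy }\hat\psi\text{ such that }\quad \mathsf H^2(p,\mu_{\hat\psi})\le C\Big(\inf_{\theta\in\Theta}\mathsf H^2(p,\mu_\theta)+\varepsilon\Big). \tag{1}$$

Here $p$ is a data distribution observed through independent samples, $\mathsf H$ is the Hellinger distance, and $C$ is an absolute constant. An *energy* on a measure space $(\mathcal X,\mathsf m)$ is a measurable $\phi:\mathcal X\to\mathbb R$ with $\int e^\phi\,\mathrm d\mathsf m<\infty$. Its Gibbs measure is

$$\mu_\phi(\mathrm dz)=\frac{e^{\phi(z)}\,\mathsf m(\mathrm dz)}{\int e^\phi\,\mathrm d\mathsf m}. \tag{2}$$

The model class is a family of energies $\{\phi_\theta\}_{\theta\in\Theta}$, such as the networks of Du & Mordatch (2019), and $\mu_\theta=\mu_{\phi_\theta}$. Energies can be evaluated, but the denominator of (2) is unavailable, and Gibbs measures are accessed by MCMC. We ask how many such samples (1) requires.

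The usual approach maximizes the likelihood using MCMC gradients. Global guarantees are known for convex objectives (Atchadé et al., 2017), in particular for bounded exponential families (Domke, 2015). For nonconvex objectives, Li et al. (2023) analyze stochastic gradient descent. Anonymous (2027), the starting point of this work, analyzes a proximal Adam method under a spectral gap and sub-exponential gradients. These two analyses establish approximate stationarity, which does not imply that the trained model resembles the data.

For normalized models, (1) is well understood. A class of size $N$ can be learned at rate $(\log N)/T$, even under misspecification (Baraud et al., 2017; Baraud & Birgé, 2018). One could estimate all normalizing constants first, but $N$ is exponential in the number of parameters. Moreover, a single ratio of normalizing constants can require a number of samples proportional to its logarithm (Harris & Kolmogorov, 2020; Guo et al., 2026). Score matching and noise-contrastive estimation avoid MCMC, but their accuracy depends on isoperimetry (Koehler et al., 2023) or on the choice of noise distribution (Lee et al., 2023). Table 1 summarizes the sampler-based guarantees.

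**Table 1: Guarantees for training with a sampler.**

| Refs. | Model class | Guarantee | Samples from Gibbs measures |
|---|---|---|---|
| Domke (2015); Atchadé et al. (2017) | convex | global | polynomial in $1/\varepsilon$ |
| Li et al. (2023); Anonymous (2027) | nonconvex | stationarity | polynomial in $1/\varepsilon$ |
| Normalize each model, then select | any $N$ energies | global | $\Omega(N)$ |
| This paper | any $N$ energies | global | $\Theta(\varepsilon^{-1}\log N)$ |
| This paper | nonconvex, $l$ parameters | global | $\tilde{\mathcal O}(l/\varepsilon)$ |

Several ingredients of our method have precedents. Bounded transforms of likelihood ratios, and their Hellinger variance bounds, underlie ρ-estimation (Baraud & Birgé, 2018). Our weight update is the Prod rule of Cesa-Bianchi et al. (2007), and choosing a prediction that makes the weighted payoff vanish is the idea of defensive forecasting (Vovk et al., 2005). Energy differences cancel normalizing constants in the exchange algorithm (Murray et al., 2006) and in conditional noise-contrastive estimation (Ceylan & Gutmann, 2018). Our anchor resembles the random pivot that Ailon et al. (2008) use to reconcile inconsistent comparisons. To our knowledge, the anchored sampling scheme, its analysis in Lemma 2 and the resulting guarantees are new.

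The contributions are the following.

- **A Bernstein-type inequality with no tail assumption.** One observation and one MCMC sample give a bounded statistic whose mean controls both its second moment and the Hellinger error (Lemma 2, Theorem 1).
- **Global convergence for arbitrary classes.** MCMC-AnchorMedian solves (1) with $\mathcal O(\varepsilon^{-1}\log N)$ samples (Theorem 2). For parametric models it adapts to sparsity, and the size of the gradients enters only through a logarithm.
- **Matching lower bounds.** The numbers of observations and sampler calls are both optimal (Theorem 3). Sampling outside the class is necessary (Theorem 4). The additional cost of likelihood accuracy is determined up to a logarithm (Corollary 3, Theorem 5).

These results concern the use of data and of the sampler. They do not give a polynomial-time search over a nonconvex parameter space.

## 2 MCMC-AnchorMedian Algorithm

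Fix a countable set $\Theta_0\subseteq\Theta$ and a positive prior $\pi_1$ on it. For a distribution $\pi$ on $\Theta_0$ and points $x,y\in\mathcal X$, the *anchored median* $\psi_\pi(x,y)$ is the unique real solution $w$ of

$$\sum_{\theta\in\Theta_0}\pi(\theta)\tanh\frac{w-\phi_\theta(y)+\phi_\theta(x)}{2}=0. \tag{3}$$

**Algorithm 1: MCMC-AnchorMedian**

1. **Input:** prior $\pi_1$ and number of iterations $T$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Observe $x_t\sim p$ and set $\psi_t=\psi_{\pi_t}(x_t,\cdot)$.
4. &emsp;Draw one sample $y_t$ by MCMC with target $\mu_{\psi_t}$.
5. &emsp;Set $S_t(\theta)=\tanh\big(\tfrac12[\psi_t(y_t)-\phi_\theta(y_t)+\phi_\theta(x_t)]\big)$.
6. &emsp;Set $\pi_{t+1}(\theta)=\pi_t(\theta)\big(1+S_t(\theta)/16\big)$.
7. **end for**
8. **Output:** $\hat\psi=\psi_R$, with $R$ uniform on $\{1,\dots,T\}$.

By (3), Line 6 keeps the total weight equal to one. The median prevents a small group of models from drawing the sampler into a spurious mode, however tall that mode is. Taking a median requires fixing the arbitrary additive constant in each energy, and the anchor $x_t$ does this.

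The analysis asks only the following of Line 4.

**(A1)** Given a queried energy $\psi$, the sampler uses fresh randomness and returns a point whose law $\tilde\mu_\psi$ satisfies $\mathsf H^2(\tilde\mu_\psi,\mu_\psi)\le\zeta$.

Biased samplers such as unadjusted Langevin chains are allowed, with their bias included in $\zeta$.

## 3 Analysis of the MCMC Error

Section 3.1 records the properties of the anchored median. Section 3.2 analyzes one iteration, first for a correct model and an exact sampler and then in general. Definitions are in Appendix A, and proofs are in Appendices B–D.

### 3.1 Properties of the Anchored Median

Call a measurable $\psi:\mathcal X^2\to\mathbb R$ *admissible* if $\psi(x,y)=-\psi(y,x)$ for all $x,y$ and $\psi(x,\cdot)$ is an energy for every $x$.

**Lemma 1.** *For every $\pi$, the function $\psi_\pi$ is well defined and admissible. Moreover,*
$$|\psi_\pi(x,y)-\psi_\pi(x,y')|\le\sup_{\theta\in\Theta_0}|\phi_\theta(y)-\phi_\theta(y')|.$$

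Thus the queried energies inherit any Lipschitz or oscillation bound shared by the class.

### 3.2 A Bernstein-type Inequality for the Anchored Sample

Fix an energy $\phi$ and an admissible $\psi$, and write

$$Q_x=\mu_{\psi(x,\cdot)},\qquad S(x,y)=\tanh\frac{\psi(x,y)-\phi(y)+\phi(x)}2,\qquad K(x)=\mathsf H^2(\mu_\phi,Q_x).$$

**Lemma 2.** *If $x\sim\mu_\phi$ and $y\sim Q_x$, then*
$$\mathbb E[S^2]\le4\,\mathbb E[S],\qquad \mathbb E[K]\le8\,\mathbb E[S]. \tag{4}$$

For a fixed anchor, (4) can fail: the two energies may be misaligned by a large constant, so that $S$ is almost $-1$ everywhere. Antisymmetry bounds the average squared misalignment by a variance, and this variance contributes positively to $\mathbb E[S]$. For this reason no normalizing constant has to be estimated.

**Theorem 1.** *Let $p$ be any distribution, let $x\sim p$, and let $y$ be drawn from a sampler satisfying (A1) with target $Q_x$. Then*
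$$\mathbb E\left[\frac{1+K(x)/512}{1+S(x,y)/16}\right]\le1+5\big(\mathsf H^2(p,\mu_\phi)+\zeta\big). \tag{5}$$

## 4 Convergence Analysis

Throughout, $C=5200$. We have not optimized this constant.

**Theorem 2.** *Assume (A1), let $p$ be any distribution, and put*
$$\mathcal R_T=\inf_{\theta\in\Theta_0}\Big\{\mathsf H^2(p,\mu_\theta)+\frac{\log(1/\pi_1(\theta))}T\Big\}+\zeta.$$
*Then $\mathbb E\,\mathsf H^2(p,\mu_{\hat\psi})\le C\mathcal R_T$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\mathsf H^2(p,\mu_{\psi_t})\le C\Big(\mathcal R_T+\frac{\log(1/\delta)}T\Big). \tag{6}$$

By convexity, (6) also bounds the error of the mixture $T^{-1}\sum_t\mu_{\psi_t}$, from which one generates a point with a single sampler call.

To count Markov transitions, we impose the sampling conditions of Anonymous (2027) on the queried energies.

**(H1)** For each queried $\psi$, the sampler has a $\mu_\psi$-invariant kernel with absolute spectral gap at least $\gamma$. It starts from a law $\nu$ with $\|\mathrm d\nu/\mathrm d\mu_\psi-1\|_{L^2(\mu_\psi)}\le\chi$.

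This is stronger than requiring a gap for the class alone. By Lemma 1, gap estimates that use only a Lipschitz or oscillation bound carry over to the queried energies. Estimates based on log-concavity need not.

**Corollary 1.** *Assume (H1) and run each chain for $n_b=\lceil\gamma^{-1}\log(T(1+\chi))\rceil$ steps. Then (A1) holds with $\zeta=1/T$. If $\pi_1$ is uniform on $N$ models,*
$$\mathbb E\,\mathsf H^2(p,\mu_{\hat\psi})\le C\Big(\min_{\theta\in\Theta_0}\mathsf H^2(p,\mu_\theta)+\frac{1+\log N}T\Big).$$
*Thus (1) holds in expectation after $T=\lceil(1+\log N)/\varepsilon\rceil$ observations and $Tn_b$ transitions.*

For parametric classes, a second moment can replace the sub-exponential gradient condition.

**(H2)** The set $\Theta\subset\mathbb R^l$ is convex and lies in the ball of radius $\varrho$ about the origin. The normalizing constant of $\phi_\theta$ is locally bounded in $\theta$, and $\theta\mapsto\phi_\theta(z)$ is locally Lipschitz for every $z$. For every $\theta$, the gradient $G(\theta;z)=\nabla_\theta\phi_\theta(z)$ exists for almost every $z$, and $\mathbb E_{\mu_\theta}\langle G(\theta;z),v\rangle^2\le B^2$ for all unit vectors $v$.

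**Corollary 2.** *Assume (A1) with $\zeta\le1/T$, and (H2). There is a finitely supported prior, depending only on $\Theta,\varrho,B,T$, for which*
$$\mathbb E\,\mathsf H^2(p,\mu_{\hat\psi})\le6C\inf_{\theta\in\Theta}\left\{\mathsf H^2(p,\mu_\theta)+\frac{(1+\|\theta\|_0)\log\big((l+1)(1+2\varrho B\sqrt T)\big)}T\right\}.$$

Hence $\tilde{\mathcal O}(l/\varepsilon)$ samples suffice to compete with every network in the class, and $\tilde{\mathcal O}(s/\varepsilon)$ suffice to compete with every $s$-sparse one. Under (H1), the first guarantee takes $\tilde{\mathcal O}(l/(\gamma\varepsilon))$ transitions.

For bounded, correctly specified models, the algorithm also minimizes the population negative log-likelihood globally.

**Corollary 3.** *Assume (A1) with $\zeta\le1/T$. Let $\pi_1$ be uniform on $N$ energies of oscillation at most $M$, and let $p$ be one of their Gibbs measures. Then*
$$\mathbb E\,\mathrm{KL}(p\,\|\,\mu_{\hat\psi})\le18C(1+M)\frac{1+\log N}T.$$

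Finally, on finite spaces such as spin configurations or quantized images, the median needs only polynomially many networks.

**Corollary 4.** *Assume (A1), let $\mathcal X$ be finite, and let $T\ge2$. Before observing $x_t$, draw $k=\lceil2T^2\log(T|\mathcal X|^2/\delta)\rceil$ parameters independently from $\pi_t$. Use their empirical distribution in Line 3, and normalize the weights after Line 6. Then (6), with $C/T$ added on the right, holds with probability at least $1-2\delta$.*

The remaining computational task is to sample parameters from $\pi_t$. Its log-density is the log-prior plus a sum of bounded contrastive terms, each using two network evaluations. It contains no partition function.

## 5 Lower Bounds

A *black-box algorithm* knows $\mathcal X$ and the energies, but learns about $\mathsf m$ only from the data and the sampler. This is the oracle model used for partition functions (Harris & Kolmogorov, 2020), extended to arbitrary queried energies. Each call submits an adaptively chosen energy and receives an exact independent sample. The algorithm may be randomized and may output any energy.

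All instances below have $p$ in the model class. Except in Theorem 3(b), the algorithm is also given $p$ exactly.

**Theorem 3.** *For integers $1\le k\le T$, there is a class of $N=2^k$ energies of oscillation at most one such that the worst-case value of $\mathbb E\,\mathsf H^2(p,\mu_{\hat\psi})$ is at least $k/(1024T)$ for:*

*(a) every black-box algorithm making at most $T$ sampler calls;*

*(b) every algorithm that knows $\mathsf m$ and has $T$ observations;*

*(c) every black-box algorithm that, in place of exact calls, makes at most $T/\gamma$ transitions of a suitable sampler satisfying (H1) with $\chi\le1$.*

The next result explains why the algorithm leaves the class. It applies to MCMC-SGD, to MCMC-ProxAdam and to every other method that samples only from the measures $\mu_\theta$, even with unlimited computation.

**Theorem 4.** *For $l\ge4$, there is a class on $\Theta=[-1,1]^l$ whose energies are polynomials in $\theta$, with values and first partial derivatives bounded by $5(l+3)$, such that the following holds. Every black-box algorithm making at most $2^{l-4}$ calls, all to energies in the class, has on some instance*
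$$\mathbb P\big(\mathsf H^2(p,\mu_{\hat\psi})\ge1/20\big)\ge1/3.$$

On the same class, Corollary 2 reaches any constant accuracy with $\mathcal O(l\log l)$ calls.

**Theorem 5.** *For integers $k\ge1$ and $n\ge64$, and for $M\ge4$, there is a class of $N=n^k$ energies of oscillation $M$ such that every black-box algorithm making at most $kn/64$ calls has, on some instance,*
$$\mathbb E\,\mathrm{KL}(p\,\|\,\mu_{\hat\psi})\ge\frac M{8n}.$$

At $T=kn/64$, this equals $M\log N/(512\,T\log n)$, which matches Corollary 3 up to the factor $\log n$. In particular, no analogue of Theorem 2 holds for the likelihood over unbounded classes.

## 6 Conclusion

With one sampler call per observation, any finite class of unnormalized models can be learned in Hellinger distance at the optimal rate for normalized models. The same holds for nonconvex parametric classes up to a logarithm. The lower bounds show that two features of standard training stand in the way of this guarantee: sampling only within the class, and measuring progress by likelihood. It remains open to identify nonconvex classes for which both the weights $\pi_t$ and the anchored medians can be sampled in polynomial time.

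# Appendix

## A Definitions

The measure $\mathsf m$ is nonzero and σ-finite on a standard Borel space. Energies and samplers are jointly measurable in their arguments. The oscillation of $\phi$ is $\sup\phi-\inf\phi$. A $\mu$-invariant kernel has absolute spectral gap at least $\gamma$ if its norm on the mean-zero functions of $L^2(\mu)$ is at most $1-\gamma$.

For densities with respect to any common dominating measure,
$$\mathsf H^2(p,q)=\tfrac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}.$$
The distance $\mathsf H$ is a metric bounded by one.

If $a,a'$ are nonzero, nonnegative functions in an $L^2$ space, then

$$\mathsf H^2\Big(\frac{a^2}{\|a\|^2},\frac{a'^2}{\|a'\|^2}\Big)\le\frac{\|a-a'\|^2}{\max\{\|a\|^2,\|a'\|^2\}}. \tag{7}$$

Indeed, let $\omega\in[0,\pi/2]$ be the angle between $a$ and $a'$. The left side is $1-\cos\omega\le\sin^2\omega$, and $\|a-a'\|\ge\max\{\|a\|,\|a'\|\}\sin\omega$.

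## B Proof of Results in Section 3

### B.1 Proof of Lemma 1

For a real family $a=(a_\theta)$, let
$$F_a(w)=\sum_\theta\pi(\theta)\tanh\frac{w-a_\theta}2.$$
This function is continuous and strictly increasing, with limits $-1$ and $1$. It therefore has a unique root $w(a)$. The root is measurable because $w(a)\le t$ is equivalent to $F_a(t)\ge0$.

We have $w(-a)=-w(a)$, which gives antisymmetry. Also, $w(a)$ is nondecreasing in $a$ and satisfies $w(a+c)=w(a)+c$ for constants $c$. Hence $|w(a)-w(a')|\le\sup_\theta|a_\theta-a'_\theta|$, which is the stated inequality.

For integrability, choose a finite $J\subseteq\Theta_0$ with $\pi(J)\ge3/4$. Since $\tanh(\frac12\log2)=\frac13$,
$$F_a\Big(\max_{\theta\in J}a_\theta+\log2\Big)\ge\tfrac34\cdot\tfrac13-\tfrac14=0.$$
Therefore $e^{\psi_\pi(x,y)}\le2\sum_{\theta\in J}e^{\phi_\theta(y)-\phi_\theta(x)}$, which is integrable in $y$. ∎

### B.2 Proof of Lemma 2

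Write $\mu=\mu_\phi$ and $D(x,y)=\psi(x,y)-\phi(y)+\phi(x)$. Both $D$ and $S=\tanh(D/2)$ are antisymmetric. Moreover,
$$\frac{\mathrm dQ_x}{\mathrm d\mu}(y)=\frac{e^{D(x,y)}}{Z(x)},\qquad Z(x)=\int e^{D(x,y)}\mu(\mathrm dy)\in(0,\infty).$$

Let $b(x)$ and $v(x)$ be the mean and variance of $S(x,\cdot)$ under $\mu$. With $\mathbb E$ taken under $\mu(\mathrm dx)Q_x(\mathrm dy)$, define
$$\Gamma=\mathbb E[S],\qquad U=\mathbb E\big[(S(x,y)-b(x))^2\big],\qquad V=\int v\,\mathrm d\mu,\qquad W=\int b^2\,\mathrm d\mu.$$

**Step 1: the misalignment is bounded by the variance.** Antisymmetry gives $\int b\,\mathrm d\mu=0$. Under $\mu\otimes\mu$, it also gives
$$\iint S(x,y)\big(b(x)-b(y)\big)=2W,\qquad\iint\big(b(x)-b(y)\big)^2=2W.$$
Since $\iint S^2=V+W$,

$$0\le\iint\big(S(x,y)-b(x)+b(y)\big)^2=V-W. \tag{8}$$

**Step 2: tilting increases the mean.** Fix $x$. Write $r,S,D$ for the values of $\mathrm dQ_x/\mathrm d\mu$, $S(x,\cdot)$ and $D(x,\cdot)$ at $y$, and use primes for their values at $y'$. Then
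$$r-r'=(r+r')\tanh\frac{D-D'}2,\qquad S-S'=(1-SS')\tanh\frac{D-D'}2.$$
Because $0<1-SS'<2$, we obtain $(r-r')(S-S')\ge\frac12(r+r')(S-S')^2$. Consequently,

$$\begin{aligned}
\int S\,\mathrm dQ_x-b(x)
&=\tfrac12\iint(r-r')(S-S')\,\mu(\mathrm dy)\mu(\mathrm dy')\\
&\ge\tfrac12\iint r\,(S-S')^2\,\mu(\mathrm dy)\mu(\mathrm dy')\\
&=\tfrac12\Big(\int(S-b(x))^2\,\mathrm dQ_x+v(x)\Big).
\end{aligned}$$

Integrating in $x$ gives $\Gamma\ge(U+V)/2$. Together with (8), this yields

$$\mathbb E[S^2]\le2U+2W\le4\Gamma,\qquad\iint S^2\,\mathrm d\mu\,\mathrm d\mu=V+W\le4\Gamma. \tag{9}$$

The first inequality is the first claim of the lemma.

**Step 3: the Hellinger error.** Fix $x$ and put $a=e^{D(x,\cdot)}$, so that $S=(a-1)/(a+1)$. Since $(\sqrt a+1)^2\ge a+1$, we have $(\sqrt a-1)^2\le(1+a)S^2$. Applying (7) to $1$ and $\sqrt a$ in $L^2(\mu)$ gives
$$K(x)\le\frac{\int(1+a)S^2\,\mathrm d\mu}{\max\{1,Z(x)\}}\le\int S^2\,\mathrm d\mu+\int S^2\,\mathrm dQ_x.$$
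Integrating in $x$ and using (9), we obtain $\mathbb E[K]\le8\Gamma$. ∎

### B.3 Proof of Theorem 1

Let $P^\circ(\mathrm dx,\mathrm dy)=\mu_\phi(\mathrm dx)Q_x(\mathrm dy)$, and let $P$ be the actual law of $(x,y)$. Put $\alpha=\mathsf H^2(p,\mu_\phi)$. Integrating first in $y$ shows that
$$\mathsf H^2(P,P^\circ)\le1-(1-\alpha)(1-\zeta)\le\alpha+\zeta.$$

Define
$$F=\frac{1+K/512}{1+S/16}-1=\frac{K/512-S/16}{1+S/16}.$$
Since $|S|\le1$ and $0\le K\le1$,
$$F\le\frac K{480}-\frac S{16}+\frac{S^2}{240},\qquad|F|\le\frac K{480}+\frac{|S|}{15}\le\frac12.$$
Let $\Gamma=\mathbb E_{P^\circ}S$, which is nonnegative by Lemma 2. The same lemma gives
$$\mathbb E_{P^\circ}F\le\Big(\frac1{60}-\frac1{16}+\frac1{60}\Big)\Gamma=-\frac{7\Gamma}{240},\qquad
\mathbb E_{P^\circ}F^2\le\Big(\frac{16}{480^2}+\frac8{225}\Big)\Gamma\le\frac\Gamma{25}.$$

Take densities with respect to $P+P^\circ$ and put $d=\sqrt P-\sqrt{P^\circ}$. Using $2uv\le u^2/2+2v^2$,

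$$\begin{aligned}
\mathbb E_PF&=\mathbb E_{P^\circ}F+2\int F\sqrt{P^\circ}\,d+\int Fd^2\\
&\le\mathbb E_{P^\circ}F+\tfrac12\mathbb E_{P^\circ}F^2+\tfrac52\int d^2\\
&\le\Big(\frac1{50}-\frac7{240}\Big)\Gamma+5\,\mathsf H^2(P,P^\circ)\le5(\alpha+\zeta).
\end{aligned}$$

This is (5). ∎

## C Proof of Results in Section 4

### C.1 Proof of Theorem 2

Only finitely many parameters have prior weight above any given positive number, so the infimum in $\mathcal R_T$ is attained. Fix a minimizer $\theta$ and put
$$\alpha=\mathsf H^2(p,\mu_\theta),\qquad K_t=\mathsf H^2(\mu_\theta,\mu_{\psi_t}),\qquad L=\prod_{t=1}^T\frac{1+K_t/512}{1+S_t(\theta)/16}.$$

The weights $\pi_t$ are determined before $x_t$ is observed, and $\psi_{\pi_t}$ is admissible by Lemma 1. We may therefore apply Theorem 1 conditionally at each iteration, obtaining

$$\mathbb EL\le e^{5T(\alpha+\zeta)}. \tag{10}$$

On the other hand, $\pi_{T+1}$ is a probability distribution, so

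$$\prod_{t=1}^T\big(1+S_t(\theta)/16\big)=\frac{\pi_{T+1}(\theta)}{\pi_1(\theta)}\le\frac1{\pi_1(\theta)}. \tag{11}$$

We have $\log(1+K_t/512)\ge K_t/513$, and the triangle inequality gives $\mathsf H^2(p,\mu_{\psi_t})\le2\alpha+2K_t$. Thus (11) implies
$$\sum_{t=1}^T\mathsf H^2(p,\mu_{\psi_t})\le2T\alpha+1026\Big(\log\frac1{\pi_1(\theta)}+\log L\Big).$$

By (10) and Jensen's inequality, $\mathbb E\log L\le5T(\alpha+\zeta)$. By (10) and Markov's inequality, $\log L\le5T(\alpha+\zeta)+\log(1/\delta)$ with probability at least $1-\delta$. Both claims follow because $2+5\cdot1026\le C$. ∎

### C.2 Proof of Corollary 1

Let $r$ be the density, relative to $\mu_\psi$, of the chain after $n_b$ steps. The adjoint of the kernel also contracts mean-zero functions by $1-\gamma$. Hence
$$\|r-1\|_{L^2(\mu_\psi)}\le\chi e^{-\gamma n_b}\le1/T.$$
Since $|\sqrt r-1|\le|r-1|$, (A1) holds with $\zeta=1/T$. Now apply Theorem 2. ∎

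### C.3 Proof of Corollary 2

We first show that

$$\mathsf H(\mu_\theta,\mu_{\theta'})\le B\|\theta-\theta'\|. \tag{12}$$

Put $w=B\|\theta-\theta'\|$. We may assume $w\le1$. Let $\theta_s=\theta+s(\theta'-\theta)$ and $a_s=e^{\phi_{\theta_s}/2}\in L^2(\mathsf m)$.

By (H2) and Fubini's theorem, $s\mapsto a_s(z)$ is absolutely continuous, with derivative $\frac12\langle G(\theta_s;z),\theta'-\theta\rangle a_s(z)$ for almost every $(s,z)$. Minkowski's inequality gives
$$\|a_s-a_0\|\le\frac w2\int_0^s\|a_u\|\,\mathrm du.$$
The norms $\|a_u\|$ are bounded on $[0,1]$. Grönwall's inequality therefore yields $\|a_1-a_0\|\le(e^{w/2}-1)\|a_0\|\le w\|a_0\|$, and (7) proves (12).

For each $J\subseteq\{1,\dots,l\}$, choose a $1/(B\sqrt T)$-net of the parameters in $\Theta$ supported in $J$. By the usual volume bound, it can be taken to have at most $(1+2\varrho B\sqrt T)^{|J|}$ points. Give each point the weight
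$$\big[(l+1)\,l^{|J|}(1+2\varrho B\sqrt T)^{|J|}\big]^{-1}.$$
These weights sum to at most one. Merging duplicate points and normalizing only increases them, and defines $\pi_1$.

Put $\Lambda=\log((l+1)(1+2\varrho B\sqrt T))$. By (12), every $\theta\in\Theta$ has a net point $\theta'$ with
$$\mathsf H^2(p,\mu_{\theta'})\le2\,\mathsf H^2(p,\mu_\theta)+\frac2T,\qquad\log\frac1{\pi_1(\theta')}\le(1+\|\theta\|_0)\Lambda.$$
Theorem 2 and the inequality $3\le5\Lambda$ complete the proof. ∎

### C.4 Proof of Corollary 3

By Lemma 1, $\hat\psi$ has oscillation at most $M$. Thus $r=\mathrm dp/\mathrm d\mu_{\hat\psi}$ satisfies $\log r\le2M$.

If $r\le4$, then $r\log r-r+1\le(r-1)^2\le9(\sqrt r-1)^2$. If $r>4$, then $r\log r-r+1\le2Mr\le8M(\sqrt r-1)^2$. Integration gives
$$\mathrm{KL}(p\,\|\,\mu_{\hat\psi})\le18(1+M)\,\mathsf H^2(p,\mu_{\hat\psi}).$$
Now apply Theorem 2. ∎

### C.5 Proof of Corollary 4

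The empirical anchored median is admissible and is chosen before $x_t$, so (10) still holds.

Fix $t,x,y$ and condition on the past. Let $F(w)$ be the left side of (3) for $\pi_t$, and let $\hat F(w)$ be its empirical version. Define $w_0$ by $F(w_0)=1/T$. If the root of $\hat F$ exceeds $w_0$, then $\hat F(w_0)<0$. By Hoeffding's inequality, this has probability at most $e^{-k/(2T^2)}$.

A union bound over $t,x,y$ shows that, with probability at least $1-\delta$, we have $\sum_\theta\pi_t(\theta)S_t(\theta)\le1/T$ for every $t$. On this event, the product of the normalizers is at most $e^{1/16}$. Thus (11) holds with this extra factor, and the rest of Section C.1 applies. ∎

## D Proof of Results in Section 5

Each proof uses a random instance. A bound on average then gives the same bound on some fixed instance.

### D.1 Proof of Theorem 3

Let $\mathcal X=\{1,\dots,k\}\times\{\pm1\}$ and $a=\sqrt{k/(32T)}$. For $u\in\{\pm1\}^k$, define
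$$\phi_u(i,s)=-\log(1+asu_i).$$
Draw $b$ uniformly from $\{\pm1\}^k$. Given the output, let $\hat b_i$ be a minimizer of $\hat\psi(i,\cdot)$.

**(a)** Set $\mathsf m(i,s)=1+asb_i$. Then $p=\mu_b$ is uniform and reveals nothing about $b$.

For a query $\psi$, let $q_\psi$ be proportional to $e^\psi$ under counting measure. Then
$$\mathrm{KL}(\mu_\psi\|q_\psi)\le\frac{\operatorname{Var}_{q_\psi}(\mathsf m)}{(\mathbb E_{q_\psi}\mathsf m)^2}\le\frac{a^2}{(1-a)^2}\le4a^2.$$
Compare the run with one in which all answers come from $q_\psi$, whose law does not depend on $b$. By the chain rule, the mutual information between $b$ and the transcript is at most $4a^2T=k/8$.

Put $e_i=\mathbb P(\hat b_i\ne b_i)$. Independence of the bits and Pinsker's inequality give
$$k/8\ge\sum_iI(b_i;\hat b_i)\ge2\sum_i(1/2-e_i)^2.$$
By Cauchy–Schwarz, $\sum_ie_i\ge k/4$.

Suppose $\hat b_i\ne b_i$. On the pair $\{i\}\times\{\pm1\}$, the angle between $\sqrt p$ and $\sqrt{\mu_{\hat\psi}}$ is then at least the angle $\omega$ between $(1,1)$ and $(\sqrt{1+a},\sqrt{1-a})$. We have
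$$\sin^2\omega=\frac{1-\sqrt{1-a^2}}2\ge\frac{a^2}4.$$
The pair has $p$-mass $1/k$, so it contributes at least $a^2/(8k)$ to $\mathsf H^2$. Hence $\mathbb E\,\mathsf H^2\ge a^2/32=k/(1024T)$.

**(b)** Let $\mathsf m$ be counting measure, so that $p(i,s)=\mu_b(i,s)=(1-asb_i)/(2k)$. Each observation has KL divergence at most $a^2$ from the uniform law, so the information bound of (a) holds. If $\hat b_i\ne b_i$, the vectors $\sqrt p$ and $\sqrt{\mu_{\hat\psi}}$ on the $i$-th pair are separated by the diagonal. Their angle is again at least $\omega$, and the conclusion follows.

**(c)** Use the instances of (a), the initial law $q_\psi$, and the kernel
$$P_\psi(z,\cdot)=(1-\gamma)\delta_z+\gamma\mu_\psi.$$
This satisfies (H1) with $\chi\le2a/(1-a)\le1$. Initial states reveal nothing about $b$. By convexity, a transition from any state $z$ has KL divergence at most $4\gamma a^2$ from $(1-\gamma)\delta_z+\gamma q_\psi$. The information in $T/\gamma$ transitions is therefore at most $k/8$, and we conclude as in (a). ∎

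### D.2 Proof of Theorem 4

Put $d=l-1$ and $A=l+3$, and write $\theta=(\theta_0,\dots,\theta_d)$. Let $\mathcal X$ consist of the cube $\{\pm1\}^d$ and two further points $z_+,z_-$. Define
$$\phi_\theta(z_\pm)=\pm\theta_0,\qquad
\phi_\theta(s)=A\Big(1+2\prod_{i=1}^d\frac{1+s_i\theta_i}2-2\prod_{i=1}^d\theta_i^2\Big).$$
The values and first partial derivatives are bounded by $5A$.

Draw $b\in\{\pm1\}$ and $s^\star\in\{\pm1\}^d$ uniformly and independently. Set
$$\mathsf m(z_\pm)=e^{\mp b},\qquad\mathsf m(s^\star)=e^{-2A},\qquad\mathsf m(s)=1\quad(s\ne s^\star).$$
At $\theta^\star=(b,s^\star)$, the unnormalized Gibbs weights are $1$ at $z_\pm$ and $e^{-A}$ at every cube point. Thus $p=\mu_{\theta^\star}$ is the same on all instances. Since $2^de^{-A}\le1/40$, we have $p(z_\pm)\ge0.49$.

For a query $\theta$, let $W_\theta=\sum_se^{\phi_\theta(s)}$, and let $q_\theta(s)=e^{\phi_\theta(s)}/W_\theta$ on the cube. Choose $s$ with $s_i\theta_i=|\theta_i|$ for all $i$. The inequality $(1+|t|)/2\ge t^2$ on $[-1,1]$ then shows that $W_\theta\ge e^A$.

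The points $z_\pm$ have total weight at most $2\cosh2<8$. Therefore $\mu_\theta(s)\ge(1-8e^{-A})q_\theta(s)$ for all $s\ne s^\star$, and
$$\|\mu_\theta-q_\theta\|_{\mathrm{TV}}\le q_\theta(s^\star)+8e^{-A}\le q_\theta(s^\star)+0.2\cdot2^{-d}.$$

Couple the actual run, call by call, with a reference run answered from $q_\theta$. The law of the reference run does not depend on $(b,s^\star)$. Averaging over $s^\star$, the runs differ with probability at most $1.2\cdot2^{-d}\cdot2^{l-4}=0.15$.

In the reference run, the event $b\,[\hat\psi(z_+)-\hat\psi(z_-)]\le0$ has probability at least $1/2$. In the actual run it therefore has probability at least $0.35$. On this event,
$$\left|\log\frac{\mu_{\hat\psi}(z_+)}{\mu_{\hat\psi}(z_-)}\right|=\big|\hat\psi(z_+)-\hat\psi(z_-)-2b\big|\ge2.$$
One of the two points then has $\mu_{\hat\psi}$-mass below $1/8$, so
$$\mathsf H^2(p,\mu_{\hat\psi})\ge\tfrac12\big(0.7-8^{-1/2}\big)^2>\tfrac1{20}.\qquad∎$$

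### D.3 Proof of Theorem 5

Let $\mathcal X=\{1,\dots,k\}\times\{1,\dots,n\}$, viewed as $k$ blocks of $n$ points. For $u\in\{1,\dots,n\}^k$, define $\phi_u(i,j)=M\mathbf 1\{j=u_i\}$.

Draw $u$ uniformly and call the points $(i,u_i)$ *marked*. Let $\mathsf m$ equal $e^{-M}$ at marked points and $1$ elsewhere. Then $p=\mu_u$ is uniform. Let $\hat u_i$ be a maximizer of $\hat\psi(i,\cdot)$.

**Step 1: simulation by probes.** A probe asks whether a given point is marked. To answer a query $\psi$, propose $z$ with probability proportional to $e^{\psi(z)-M}$ if it is already known to be marked, and to $e^{\psi(z)}$ otherwise.

- If the status of $z$ is known, accept it.
- Otherwise, probe $z$. Accept it if it is unmarked, and accept it with probability $e^{-M}$ if it is marked.
- After a rejection, repeat with the updated knowledge.

In every trial, the probability of accepting $z$ is proportional to $\mathsf m(z)e^{\psi(z)}$. Every rejection discovers a new mark, so the procedure terminates and returns an exact sample. It uses at most one negative probe.

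Also probe those of the $k$ final guesses $(i,\hat u_i)$ whose status is unknown. With $T\le kn/64$ calls, there are at most $T+k$ negative probes in total, and every correct guess is a discovered mark.

**Step 2: many guesses are wrong.** Fix a block, the marks in all other blocks, and all internal randomness. The order of the probes in that block is then fixed until its mark is found. Hence the mark is found within the first $\lfloor n/4\rfloor$ probes of the block with probability at most $1/4$.

Finding it later takes at least $n/8$ negative probes in that block. This can happen in at most $8(T+k)/n\le k/4$ blocks. The expected number of wrong guesses is therefore at least $k/2$.

**Step 3: each wrong guess costs likelihood.** Shift $\hat\psi$ by a constant so that $r=kn\,\mu_{\hat\psi}$ equals $\mathsf m\,e^{\hat\psi}$. Then
$$\mathrm{KL}(p\,\|\,\mu_{\hat\psi})=\frac1{kn}\sum_z\big(r(z)-1-\log r(z)\big),$$
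and every summand is nonnegative.

Suppose $\hat u_i\ne u_i$. If $\hat\psi(i,u_i)\le M/2$, then $\log r(i,u_i)\le-M/2$, and that summand is at least $M/2-1\ge M/4$. Otherwise $\log r(i,\hat u_i)>M/2$, and that summand is at least $M^2/8\ge M/4$. Therefore
$$\mathbb E\,\mathrm{KL}(p\,\|\,\mu_{\hat\psi})\ge\frac1{kn}\cdot\frac M4\cdot\frac k2=\frac M{8n}.\qquad∎$$
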